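# Risk Averse Teams of Independent Markov Decision Processes: Decentralized Policies Are Within 2 − τ of the Optimal AVaR of the Makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study teams of robots that move independently toward fixed goals, each according to a finite transient Markov Decision Process (MDP) with positive integer action durations. The objective is the average value at risk (AVaR), at level $\tau$, of the time at which the last robot arrives. We prove that, for any number of robots, a policy without communication is within a factor $2-\tau$ of the best centralized policy. After one risk neutral MDP is solved per robot, this policy is computed with a number of arithmetic operations proportional to the total size of the individual models times the optimal value. The relative loss $1-\tau$ is asymptotically optimal as $\tau\to1$, including its leading constant, in two senses. Decentralized policies cannot guarantee less and, under the Exponential Time Hypothesis, neither can polynomial-time estimates of the centralized optimum. With a shared random seed, decentralized policies are also within a factor two for every risk metric with a Kusuoka representation.

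## I. Introduction

Markov Decision Processes (MDPs) are a standard model for robots that trade speed against the chance of a setback. When long delays are harmful, expected travel time is a poor objective. Carpin, Chow and Pavone [1] therefore proposed minimizing the average value at risk (AVaR) of the total cost, and applied this criterion to the rapid deployment of one robot.

The deployment problem behind that work concerns a swarm, whose task lasts until the last robot stops [2]. This completion time is called the *makespan*. Two obstacles arise in minimizing its AVaR. The joint state space is exponential in the number of robots, and an optimal policy requires communication even when the robots never interact physically. For example, once one robot learns that it will be late, the others can switch to slow and safe routes without delaying the mission.

In this paper we show that, for robots with independent dynamics and fixed goals, all such coordination is worth little. It suffices to announce one threshold before launch and let each robot minimize its own expected lateness past that threshold. At the level $\tau=0.95$ used in [1], this loses at most 5%, whatever the size of the team. There are three contributions:

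- We prove a decoupling inequality that bounds the cost of any centralized policy from below by means of independent random variables, one per robot (Theorem 1).
- We deduce that the threshold policy is within a factor $2-\tau$ of the centralized optimum, and we compute it in pseudo-polynomial time without forming the joint MDP (Theorems 2 and 4). With a shared random seed, a factor two is attainable for all risk metrics of Kusuoka form (Theorem 3).
- We show that, for every $\delta>0$ and all $\tau$ close enough to one, decentralized policies cannot guarantee the factor $1+(1-\delta)(1-\tau)$. Under the Exponential Time Hypothesis (ETH), the centralized optimum cannot be estimated within this factor in polynomial time (Theorem 5).

Section II reviews earlier work, and Sections III and IV define the problem. Section V proves the approximation bounds and Section VI gives the algorithm. Section VII constructs the worst-case instances, and Section VIII concludes.

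## II. Related Work

For a single MDP, Bäuerle and Ott [4] combined the variational formula for AVaR [3] with state augmentation. The total cost case was approximated in [1] and solved exactly, in exponential time, by Piribauer and Baier [5] and Meggendorfer [6]. The single-robot recursion in Section VI belongs to this line of work. Applied directly to a team, these methods operate on the product state space.

Exact methods for teams with independent transitions appear in [7], [8] and take exponential time in the worst case. Gautier et al. [9] constrain the AVaR of a shared resource. Arabneydi and Aghdam [10] bound the loss from decentralization in large teams whose costs are Lipschitz in the empirical state distribution. The makespan lacks this averaging property, since one robot can determine it. We know of no earlier guarantee for its AVaR against centralized policies that is independent of the team size.

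Several ideas used below are borrowed. The bound $\max_i T_i\le s+\sum_i(T_i-s)^+$ was used by Lai and Robbins [11]. Decoupling inequalities for maxima of variables revealed one at a time are classical [14], but here every robot reacts to the unfinished trajectories of the others. Closest in spirit are Whittle's bound for bandit superprocesses [12] and its formulation through surrogate costs by Chawla et al. [13]. In those problems the value curve of one process is concave and directly defines a distribution. Our curves lack the corresponding convexity, and the main new step is the transformation (4) that restores it. Our hardness proof starts from the free games of Aaronson, Impagliazzo and Moshkovitz [15].

## III. Preliminaries

### A. Risk

Throughout, $\tau\in[0,1)$ and $\alpha:=1-\tau$. For an integrable random variable $Z\ge0$, let $\mathrm{VaR}_\tau(Z):=\inf\{s\ge0:\Pr(Z\le s)\ge\tau\}$. Then
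$$\mathrm{AVaR}_\tau(Z)=\min_{s\ge0}\Big\{s+\frac1\alpha\mathbb E(Z-s)^+\Big\},\tag{1}$$
and the minimum is attained at $s=\mathrm{VaR}_\tau(Z)$ [3]. In particular, $\mathrm{AVaR}_0$ is the expectation.

A risk metric has *Kusuoka form* if
$$\Gamma(Z)=\sup_{\nu\in\mathcal N}\int\mathrm{AVaR}_t(Z)\,\nu(dt)\tag{2}$$
for some set $\mathcal N$ of probability measures on $[0,1)$. Every real-valued, law invariant, coherent risk metric on an atomless $L^p$ space, $1\le p<\infty$, has this form [16], [17].

### B. Total Cost, Transient Markov Decision Processes

A robot is a finite MDP with a given initial state and an absorbing goal. At a non-goal state $x$, action $u$ has duration $c(x,u)$ and leads to $x'$ with probability $\Pr(x'|x,u)$. The total cost is the arrival time at the goal. A *local policy* is a deterministic map from the robot's own history to its actions. In complexity statements all data are rational.

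## IV. Problem Formulation

A team consists of $k$ robots, possibly with different MDPs. Apart from integrality, the first two assumptions are those of [1]. The third is the independence assumption of [2].

**Assumption 1 (Durations).** All durations are positive integers.

**Assumption 2 (Reachability).** In each MDP, the goal is reachable from every state under every stationary deterministic policy.

**Assumption 3 (Independence).** The transitions of each robot depend only on its own state, action and noise. The noise sequences of different robots are independent.

All robots start at time zero. When an action ends, its outcome is observed and the next action starts. A *centralized* policy chooses actions using a random seed and everything observed so far by all robots. A *decentralized* policy uses the seed to select one local policy per robot before launch. Let $T_i$ be the arrival time of robot $i$, and let $M:=\max_iT_i$.

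> **Risk averse team deployment.** Given a team satisfying Assumptions 1–3, minimize $\mathrm{AVaR}_\tau(M)$. The infimum over centralized policies is denoted by $C_\tau$, and the infimum over decentralized policies by $D_\tau$.

Assumptions 1–3 are in force from now on. Two consequences will be used repeatedly.

First, the number of steps to the goal has a geometric tail, uniformly over local policies [1, Lemma 1]. Once the seed and the other robots' noise are fixed, a centralized policy acts on each robot as a local policy. The same tail bound therefore holds for centralized policies.

Second, we can list all transitions of the team by starting time, breaking ties by robot index. We call this the *serial order*. The seed and the first $n$ outcomes determine the robot and the action of transition $n+1$. Conditionally on them, its outcome has law $\Pr(\cdot|x,u)$.

## V. Approximation Strategy

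We first replace each controlled robot by an uncontrolled random cost. We then use these costs to compare the centralized optimum with a problem that separates across robots.

### A. Independent surrogate costs

Fix a nondecreasing Lipschitz loss $\varphi:[0,\infty)\to[0,\infty)$. For one robot, let $z=(x,y)$ consist of its state and its accumulated cost. For $s\ge0$ define
$$V(z;s):=\inf\mathbb E\big(\varphi(y+T)-s\big)^+,$$
where $T$ is the remaining time and the infimum is over local policies started at $x$.

As a function of $s$, this is finite, nonincreasing and 1-Lipschitz, and it tends to zero at infinity. For any action $u$, let $z'=(x',y+c(x,u))$ be the random successor of $z$. Taking $u$ and continuing nearly optimally shows that
$$V(z;s)\le\mathbb E\,V(z';s).\tag{3}$$

If $V(z;\cdot)$ were convex, it would equal $\mathbb E(Y-\cdot)^+$ for some random variable $Y$. However, it is an infimum of convex functions and need not be convex. Passing to its convex envelope need not preserve (3). We use instead
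$$H(z;s):=\max\Big\{\int_0^1V(z;s/v)\,dv,\ \ V(z;0)-s\Big\}.\tag{4}$$

**Lemma 1 (Surrogate cost).** *There is an integrable random variable $Y(z)\ge0$ with $\mathbb E(Y(z)-s)^+=H(z;s)$ for all $s\ge0$. For every action, $H(z;s)\le\mathbb E\,H(z';s)$. If $x$ is the goal, then $Y(z)=\varphi(y)$.*

*Proof.* Write $V(z;s)=\mu((s,\infty))$ for a finite measure $\mu$ on $(0,\infty)$. By Fubini's theorem,
$$\int_0^1V(z;s/v)\,dv=\int(1-s/t)^+\,\mu(dt).$$
This function of $s$ is convex, continuous and nonincreasing, and it tends to zero. Hence $H(z;\cdot)$ has the same properties.

Moreover, $H(z;0)=V(z;0)$ and $H(z;s)\ge H(z;0)-s$, so the slopes of $H$ lie in $[-1,0]$. The negative of its right derivative is therefore the survival function of a random variable $Y(z)\ge0$. Integrating this function gives the first claim.

By (3), each of the two terms in (4) is at most the expectation of the same term at $z'$. Each is thus at most $\mathbb E H(z';s)$, which is the second claim.

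At the goal, the integral in (4) lies between $0$ and $(\varphi(y)-s)^+$, and the other term is $\varphi(y)-s$. Hence $H(z;s)=(\varphi(y)-s)^+$. $\square$

Let $Y_1,\dots,Y_k$ be *independent* surrogate costs for the initial states of the robots.

**Theorem 1 (Decoupling).** *Let $f:[0,\infty)^k\to\mathbb R$ be Lipschitz, nondecreasing, and convex in each variable separately. Under every centralized policy,*
$$\mathbb E f(Y_1,\dots,Y_k)\le\mathbb E f\big(\varphi(T_1),\dots,\varphi(T_k)\big).$$

*Proof.* Define $\Phi(z_1,\dots,z_k):=\mathbb Ef(Y_1(z_1),\dots,Y_k(z_k))$, with independent arguments. Let $\Phi_n$ be its value after $n$ transitions in serial order, kept constant once all robots have arrived.

Suppose the next transition belongs to robot $i$. Averaging $f$ over the other surrogates gives a nondecreasing convex Lipschitz function $g$ of the $i$th variable. Such a function can be written as $g(t)=g(0)+\int(t-s)^+\nu(ds)$, with $\nu$ a finite nonnegative measure on $[0,\infty)$. Consequently,
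$$\Phi_n=g(0)+\int H_i(z_i;s)\,\nu(ds).$$
The transition changes only $z_i$, so it leaves $g$ unchanged. By Lemma 1, $(\Phi_n)$ is a submartingale.

Almost surely, $\Phi_n$ eventually equals $f(\varphi(T_1),\dots,\varphi(T_k))$. Since $\mathbb EY_i(z_i)=V_i(z_i;0)$, all $|\Phi_n|$ are bounded by one constant multiple of the integrable variable $1+\sum_iT_i$. Dominated convergence completes the proof. $\square$

### B. Threshold problem and approximation bounds

Write $V_i^\varphi(s)$ for the value of $V$ at the initial state of robot $i$. When $\varphi$ is the identity we write $V_i(s)$, so that $V_i(s)=\inf\mathbb E(T_i-s)^+$.

**Lemma 2 (Choice of a threshold).** *For every $a>0$ and every centralized policy,*
$$\min_{s\ge0}\Big\{as+\sum_iV_i^\varphi(s)\Big\}\le(1+a)\,\mathbb E\varphi(M).$$

*Proof.* Denote the minimum by $ab$. We may assume $b>0$. Then $\sum_iV_i^\varphi(s)\ge a(b-s)^+$ for all $s\ge 0$. Put
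$$q(t):=\sum_i\Pr(Y_i>t),\qquad q_0(t):=a\,\big(\ln(b/t)\big)^+.$$
By (4), for every $s\ge0$,
$$\int_s^\infty q(t)\,dt\ \ge\ a\int_0^1(b-s/v)^+dv\ =\ \int_s^\infty q_0(t)\,dt.\tag{5}$$
Indeed, for $0<s\le b$ the last two expressions both equal $a(b-s-s\ln(b/s))$.

The function $e^{-q}$ is nondecreasing with values in $(0,1]$, so it is a mixture of indicators of half-lines. Hence (5) gives $\int_0^\infty e^{-q}(q_0-q)\,dt\le0$. By concavity,
$$1-e^{-q_0}\le1-e^{-q}+e^{-q}(q_0-q).$$
Independence gives $\Pr(\max_iY_i>t)\ge1-e^{-q(t)}$. Therefore
$$\mathbb E\max_iY_i\ge\int_0^\infty(1-e^{-q})\,dt\ge\int_0^b\big(1-(t/b)^a\big)\,dt=\frac{ab}{1+a}.$$
The claim follows from Theorem 1 with $f=\max$. $\square$

Consider the separable problem
$$S_\tau:=\min_{s\ge0}\Big\{s+\frac1\alpha\sum_iV_i(s)\Big\},\tag{6}$$
and let $s^*$ be a minimizer. In the *threshold policy* $\hat\pi$, each robot follows a local policy minimizing $\mathbb E(T_i-s^*)^+$. Section VI constructs $s^*$ and these policies. The next theorem is the main result.

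**Theorem 2 (Suboptimality bound).** *For every centralized policy $\pi$,*
$$\mathrm{AVaR}^{\hat\pi}_\tau(M)\le S_\tau\le\mathrm{AVaR}^\pi_\tau(M)+(1-\tau)\big(\mathrm{AVaR}^\pi_\tau(M)-\mathrm{VaR}^\pi_\tau(M)\big).$$
*In particular,*
$$C_\tau\le D_\tau\le S_\tau\le(2-\tau)\,C_\tau.$$

*Proof.* The first inequality follows from (1) and $(M-s^*)^+\le\sum_i(T_i-s^*)^+$.

For the second, let $r=\mathrm{VaR}_\tau^\pi(M)$ and $\varphi(t)=(t-r)^+$, so that $V_i^\varphi(s)=V_i(r+s)$. Lemma 2 with $a=\alpha$ gives
$$S_\tau\le r+\frac{1+\alpha}{\alpha}\,\mathbb E^\pi(M-r)^+.$$
By (1), $\mathbb E^\pi(M-r)^+=\alpha(\mathrm{AVaR}^\pi_\tau(M)-r)$, and substitution gives the claim. The last statement follows because $r\ge0$. $\square$

The loss is thus at most a fraction $1-\tau$ of the gap between AVaR and VaR, which can be much smaller than the mission length.

### C. Other risk metrics

**Theorem 3 (Simultaneous bound).** *For every centralized policy $\pi$ there is a decentralized policy $\sigma$, using a shared random seed, such that*
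$$\mathbb E^\sigma(M-s)^+\le2\,\mathbb E^\pi(M-s)^+\quad\text{for all }s\ge0.\tag{7}$$
*Consequently, $\Gamma^\sigma(M)\le2\,\Gamma^\pi(M)$ for all $\Gamma$ of the form (2).*

*Proof.* The set $\mathcal D$ of $k$-tuples of local policies is a countable product of finite sets, so it is compact and metrizable. By the uniform tail bound, $\psi_j(d):=\mathbb E^d(M-j)^+$ is continuous in $d\in\mathcal D$.

Given weights $w_0,\dots,w_n\ge0$, let $\varphi(t)=\sum_jw_j(t-j)^+$. Since $\varphi(M)\le s+\sum_i(\varphi(T_i)-s)^+$ for every $s\ge 0$, Lemma 2 with $a=1$ yields
$$\min_{d}\sum_jw_j\psi_j(d)\le2\sum_jw_j\,\mathbb E^\pi(M-j)^+.$$
The convex hull of the vectors $(\psi_j(d))_{j\le n}$ is compact. By the separation theorem, some probability measure on $\mathcal D$ therefore satisfies (7) for $s=0,\dots,n$.

The sets of such measures are weakly compact and decrease with $n$, so they have a common element $\sigma$. Both sides of (7) are affine between consecutive integers, and thus (7) holds for all $s$.

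Finally, (1) and (7) give $\mathrm{AVaR}_t^\sigma(M)\le2\,\mathrm{AVaR}_t^\pi(M)$ for every $t$, and (2) gives the last claim. $\square$

## VI. Solution Algorithm

Between consecutive integers, each $V_i$ is an infimum of affine functions and is therefore concave. Hence (6) has an integer minimizer.

Let $e_i(x)$ be the minimum expected time to the goal from $x$, which is computed by linear programming [18]. For an integer $b$, let $W_i(x,b)$ be the minimum of $\mathbb E(T-b)^+$ from $x$. Then
$$W_i(x,b)=\begin{cases}e_i(x)-b,& b\le0,\\ 0,& b>0\text{ and }x\text{ is the goal},\\ \min_u\sum_{x'}\Pr(x'|x,u)\,W_i\big(x',b-c(x,u)\big),&\text{otherwise.}\end{cases}\tag{8}$$
The recursion is well founded by Assumption 1, and $V_i(s)$ is the value of $W_i(\cdot,s)$ at the initial state.

The algorithm evaluates (8) and the objective in (6) for $s=0,1,2,\dots$. It stops when $s$ exceeds the best objective value found. During the mission, a robot at time $y<s^*$ takes a minimizing action in (8) with $b=s^*-y$. From time $s^*$ on, it follows its optimal risk neutral policy.

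**Theorem 4 (Running time).** *Let $n$ be the total number of nonzero transition probabilities in the $k$ individual MDPs. Given the functions $e_i$, the algorithm computes $S_\tau$ and $\hat\pi$ in $O(n(C_\tau+1))$ arithmetic operations. For acyclic MDPs with durations written in unary, it runs in polynomial time.*

*Proof.* Since $s^*\le S_\tau\le2C_\tau$, at most $2C_\tau+1$ values of $s$ are processed. Each takes $O(n)$ operations. The numbers in (8) have bit length polynomial in $s$ and the input size. In the acyclic unary case, $C_\tau$ is bounded by the input size. $\square$

## VII. Worst-Case Instances

We now show that the loss $1-\tau$ has the right leading constant.

**Theorem 5 (Tightness).** *For every $\delta\in(0,1)$ there is $\tau_0<1$ such that the following hold for each $\tau\in[\tau_0,1)$, with $\varrho:=1+(1-\delta)(1-\tau)$.*

*(a) Some team of acyclic MDPs has $D_\tau>\varrho\,C_\tau$.*

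*(b) If $\tau$ is rational and ETH holds, no deterministic polynomial-time algorithm always returns a number in $[C_\tau,\varrho\,C_\tau]$, even for acyclic MDPs with unary durations.*

A *free game* consists of finite question sets $Q,Q'$, finite answer sets $A,A'$, and a table $\chi:Q\times Q'\times A\times A'\to\{0,1\}$. Its value $\omega$ is the maximum of $\mathbb E\chi(q,q',a(q),a'(q'))$ over answer functions $a,a'$, where $q,q'$ are independent and uniform. Randomized answers do not increase this value.

ETH states that deterministic algorithms for 3SAT need time exponential in the number of variables. We use the following known result.

**Fact** [15, Sections 6.3–6.4]. *Under ETH, for every fixed $\varepsilon>0$, no deterministic polynomial-time algorithm distinguishes free games with $\omega=1$ from those with $\omega\le\varepsilon$.*

### A. Construction

Fix a rational $\varepsilon\in(0,\delta/10]$ and an integer $m$ such that
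$$\frac1m\sum_{\ell=1}^m\theta_\ell\ge1-\varepsilon,\qquad\text{where }\theta_\ell:=\frac{\ell-1}{\ell+2}.$$
Set $\lambda:=(1-\varepsilon)\alpha$ and $h:=\lceil\lambda^{-2}\rceil$. We take $\lambda$ small enough in terms of $\varepsilon$ and $m$, and this determines $\tau_0$. Constants in $O(\cdot)$ depend only on $m$.

Given a free game, create $\lceil1/\lambda\rceil$ robots for each pair $(q,q')$. With $k$ robots in total, put
$$p:=\lambda/k\le\lambda^2,\qquad p_j:=\frac{p}{1-(m-j)p}\quad(0\le j\le m).$$
Direct calculation gives
$$p\le p_j\le2p,\qquad jp_j\le mp,\qquad(1-p_j)p_{j-1}=p_j\ \ (j\ge1).\tag{9}$$

All robots follow a common schedule of $t_0$ unit steps, which assigns robot $i$ a delay $Z_i$. The robot then reaches its goal through an action of duration $\Lambda Z_i$, omitted if $Z_i=0$. The integer $\Lambda$ is chosen later. Thus $M=t_0+\Lambda Z$, where $Z:=\max_iZ_i$.

In the first step, a robot with questions $(q,q')$ chooses answers $(a,a')$. Stages $\ell=m,m-1,\dots,1$ follow. Each stage has one slot for every element of $Q\times A$, in a fixed order. The robot *owns* slot $(q,a)$. It is *compatible* with slot $(\bar q,\bar a)$ if $\chi(\bar q,q',\bar a,a')=1$.

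Every robot starts *active*, with $j=m$ tests left. A slot in stage $\ell$ consists of three steps:

1. Each active owner takes a test. With probability $p_j$ it *fails* and becomes inactive. Otherwise its counter $j$ decreases by one.
2. Each active compatible robot may *volunteer*, and then becomes inactive. With probability $p_j(j+\varepsilon)/(\ell+2)$ a volunteer is *hit* and gets $Z_i=\ell+2$. Otherwise it gets $Z_i=0$.
3. Each robot that failed in this slot either chooses the *safe* delay $Z_i=\ell+2$ or *gambles*.

Gambles are resolved in one final step, giving $Z_i=h$ with probability $1/h$ and $Z_i=0$ otherwise. Robots that are still active get $Z_i=0$.

Volunteering exchanges a robot's future risk for a slightly larger immediate one. This helps when another robot has just failed, because a hit makes that robot's safe option free for the team.

### B. Cost accounting

We use the following random variables:

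- $N$, $R$ and $G$ are the numbers of failures, hits and gambles.
- $L$ is the sum of the delays of the robots that are hit.
- $B$ is the largest delay from a hit or a safe choice, or zero if there is none.
- $\Xi$ is the sum of $p_j$ over all volunteers.
- $\Delta:=(N-G)+L-B$, where $N-G$ is the number of safe choices.

In stage $\ell$, an active robot has $j\in\{\ell-1,\ell\}$. A volunteer's hit probability thus lies between $p\theta_\ell$ and $p_j$, and so $\mathbb ER\le\mathbb E\Xi$.

By (9), an active robot fails later with probability at most $jp_j$. Given any history in serial order, the expected number of later failures is therefore at most $\lambda m$, and that of later hits is at most $2\lambda$. Counting tuples in order of occurrence gives
$$\mathbb E\binom Nr\le(\lambda m)^r,\qquad\mathbb E\binom R2\le2\lambda\,\mathbb ER.\tag{10}$$
Also by (9), if all tests are sampled in advance, a given robot's first failing test lies in any given stage with probability exactly $p$.

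**Lemma 3 (Expected delay).** *Under every policy,*
$$\mathbb EZ=\lambda m+\varepsilon\,\mathbb E\Xi-\mathbb E\Delta+O(\lambda^3).$$

*Proof.* Give a robot the score $jp_j$ while it is active, $1$ after it fails, and $Z_i-\varepsilon p_j$ after it volunteers. Tests preserve the expected score by (9), and volunteering preserves it by construction. The initial total is $kmp=\lambda m$. Hence $\mathbb E(N+L)=\lambda m+\varepsilon\,\mathbb E\Xi$.

Just before the last step, the conditional mean of $Z$ is $B+(h-B)g$, where $g=1-(1-1/h)^G$. Since $G/h-\binom G2/h^2\le g\le G/h$, this mean differs from $B+G$ by at most $\big(\binom G2+(m+2)G\big)/h$. By (10), that error has expectation $O(\lambda^3)$. The claim follows from $B+G=N+L-\Delta$. $\square$

**Lemma 4 (Successful coordination).** *If $\omega=1$, some centralized policy has $\mathbb EZ\le\lambda m\big(1-(1-4\varepsilon)\lambda\big)$.*

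*Proof.* Choose the answers from a perfect strategy, so that every robot is compatible with every owned slot. Nobody volunteers until the first slot that contains a failure. In that slot all active robots volunteer. The failed robots choose the safe delay if there is a hit, and gamble otherwise. Then $\Delta\ge\mathbf 1_{\{R\ge1\}}$, and $\mathbb E\Xi\le2\lambda\Pr(N\ge1)\le2m\lambda^2$.

Sample the tests in advance. For each $\ell$, consider the event that exactly one robot has a failing test and that its first one is in stage $\ell$. These events are disjoint, and each has probability $\lambda(1-mp)^{k-1}\ge\lambda(1-m\lambda)$. On such an event $k-1$ robots volunteer, and a hit occurs with probability at least
$$1-e^{-(\lambda-p)\theta_\ell}=\lambda\theta_\ell-O(\lambda^2).$$
Summing over $\ell$ gives $\mathbb E\Delta\ge(1-\varepsilon)m\lambda^2-O(\lambda^3)$. Lemma 3 now yields the claim for small $\lambda$. $\square$

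**Lemma 5 (Unsuccessful coordination).** *If the policy is decentralized, or if $\omega\le\varepsilon$, then*
$$\mathrm{AVaR}_\tau(Z)\ge\frac{\lambda m}{\alpha}(1-3\varepsilon\lambda).$$

*Proof.* We first bound $\mathbb EZ$. Call a safe choice *blind* if no hit precedes it, and *informed* otherwise. Let $F$ be the event that some choice is blind, and let $I$ be the number of informed choices.

There are at most $2\cdot\mathbf 1_F+\binom N3$ blind choices. Let $B'$ be the largest delay from a hit, or zero if $R=0$. Safe delays are at least $3$, so $B\ge B'+3\cdot\mathbf 1_{F\cap\{R=0\}}$. Also, $L-B'\le(m+2)\binom R2$. Therefore
$$\Delta\le\big(2\cdot\mathbf 1_F-3\cdot\mathbf 1_{F\cap\{R=0\}}\big)+\binom N3+I+(m+2)\binom R2.\tag{11}$$
After the first blind choice, a hit occurs with conditional probability at most $2\lambda\le1/3$. The first term of (11) thus has nonpositive expectation.

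We bound $\mathbb EI$ separately in the two cases.

*Decentralized policy.* Given the seed, the robots are independent, and no robot both fails and is hit. Hence $\mathbb EI\le\mathbb E(NR)\le\lambda m\,\mathbb ER$.

*Game of value $\omega\le\varepsilon$.* An informed choice requires a hit either before the robot's failure or in the same slot. The expected number of hit–failure pairs of the first kind is at most $\lambda m\,\mathbb ER$.

For the second kind, condition on the seed, which fixes all answers. Pick robots $i,i'$ independently and uniformly. Then $(q_i,a_i)$ and $(q'_{i'},a'_{i'})$ describe a randomized strategy for the game. So $i'$ is compatible with the slot of $i$ for at most $\varepsilon k^2$ ordered pairs. For each such pair and each stage, the probability that $i$ fails and $i'$ is hit in that slot is at most $p\cdot2p$. Hence $\mathbb EI\le\lambda m\,\mathbb ER+2\varepsilon m\lambda^2$.

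In both cases, (10) and (11) give
$$\mathbb E\Delta\le(3m+4)\lambda\,\mathbb ER+2\varepsilon m\lambda^2+O(\lambda^3).$$
For small $\lambda$ the first term is at most $\varepsilon\,\mathbb E\Xi$, and Lemma 3 gives $\mathbb EZ\ge\lambda m(1-3\varepsilon\lambda)$.

Let $r=\mathrm{VaR}_\tau(Z)$, which is an integer. If $r=0$, then $\mathrm{AVaR}_\tau(Z)=\mathbb EZ/\alpha$ and we are done. Suppose that $r\ge1$, and put $\kappa:=1-m/h$.

We claim that an active robot with $j$ tests left satisfies
$$\mathbb E(Z_i-s)^+\ge\kappa p_j(j-s)^+\qquad(s\ge0)$$
under every local policy. We use backward induction along the schedule, and may assume $s<j$. Volunteering gives
$$p_j(j+\varepsilon)\Big(1-\frac{s}{\ell+2}\Big)\ge p_j(j-s).$$
After a failure, the safe choice gives at least $1$ and the gamble gives $1-s/h\ge\kappa$. By (9) and the induction hypothesis, a test therefore gives at least $\kappa p_j\big(1+(j-1-s)^+\big)\ge\kappa p_j(j-s)$. This proves the claim.

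Apply Lemma 2 with $\varphi(t)=((t-t_0)/\Lambda-r)^+$ and $a=\kappa\lambda$. By the claim, $\sum_iV_i^\varphi(s)\ge a(m-r-s)$, and so $\mathbb E(Z-r)^+\ge a(m-r)/(1+a)$. The number $\beta:=a/(\alpha(1+a))$ satisfies $1-\varepsilon-O(\lambda)\le\beta\le1-\varepsilon$. For small $\lambda$ we conclude that
$$\mathrm{AVaR}_\tau(Z)\ge(1-\beta)r+\beta m\ge\varepsilon+(1-\varepsilon)m-O(\lambda)\ge\frac{\lambda m}\alpha.\qquad\square$$

### C. Proof of Theorem 5

Put $K:=\Lambda\lambda m/\alpha$, and let $\Lambda$ be the least positive integer with $t_0\le\varepsilon\lambda K$.

If $\omega=1$, Lemma 4 and the bound $\mathrm{AVaR}_\tau(Z)\le\mathbb EZ/\alpha$ give
$$C_\tau\le K\big(1-(1-5\varepsilon)\lambda\big).$$
Lemma 5 gives $D_\tau\ge K(1-3\varepsilon\lambda)$ for every game. It gives the same lower bound for $C_\tau$ when $\omega\le\varepsilon$. The ratio of the lower bound to the upper bound is at least $1+(1-8\varepsilon)\lambda>\varrho$.

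For (a), take the game with singleton question and answer sets and $\chi\equiv1$.

For (b), a robot's state records only the current step, its answers, its counter, its status and its delay. The MDPs are thus acyclic. For fixed $\delta$ and $\tau$, the team can be written down, with unary durations, in time polynomial in the size of the game. An estimate in $[C_\tau,\varrho\,C_\tau]$ would distinguish $\omega=1$ from $\omega\le\varepsilon$, contradicting the Fact. $\square$

## VIII. Conclusions

For independent robots with fixed goals, the AVaR of the makespan can be minimized within a factor $2-\tau$ by single-robot computations and one common threshold. The worst-case relative loss from giving up communication is $(1-o(1))(1-\tau)$ as $\tau\to1$. Under ETH, the same quantity is the limit of polynomial-time approximation for acyclic models with unary durations.

We have not determined the exact worst-case ratio at a fixed $\tau$, and Theorem 3 is an existence statement. The model also excludes collisions, correlated disturbances and the exchange of goals during a mission. Since Theorem 1 covers every monotone norm of the arrival times, it may be useful for team objectives other than the makespan.

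## References

[1] S. Carpin, Y.-L. Chow, and M. Pavone, "Risk aversion in finite Markov decision processes using total cost criteria and average value at risk," *Proc. ICRA*, 2016. arXiv:1602.05130.

[2] Y.-L. Chow, M. Pavone, B. M. Sadler, and S. Carpin, "Trading safety versus performance: Rapid deployment of robotic swarms with robust performance constraints," *J. Dynamic Systems, Measurement, and Control*, vol. 137, 2015.

[3] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *J. Banking & Finance*, vol. 26, 2002.

[4] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Math. Methods of Operations Research*, vol. 74, 2011.

[5] J. Piribauer and C. Baier, "On Skolem-hardness and saturation points in Markov decision processes," *Proc. ICALP*, 2020.

[6] T. Meggendorfer, "Risk-aware stochastic shortest path," *Proc. AAAI*, 2022.

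[7] R. Becker, S. Zilberstein, V. Lesser, and C. V. Goldman, "Solving transition independent decentralized Markov decision processes," *J. Artificial Intelligence Research*, vol. 22, 2004.

[8] J. Scharpff, D. M. Roijers, F. A. Oliehoek, M. T. J. Spaan, and M. M. de Weerdt, "Solving transition-independent multi-agent MDPs with sparse interactions," *Proc. AAAI*, 2016.

[9] A. Gautier, M. Rigter, B. Lacerda, N. Hawes, and M. Wooldridge, "Risk-constrained planning for multi-agent systems with shared resources," *Proc. AAMAS*, 2023.

[10] J. Arabneydi and A. G. Aghdam, "A certainty equivalence result in team-optimal control of mean-field coupled Markov chains," arXiv:2012.01020.

[11] T. L. Lai and H. Robbins, "Maximally dependent random variables," *Proc. National Academy of Sciences*, vol. 73, 1976.

[12] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Royal Statistical Society B*, vol. 42, 1980.

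[13] S. Chawla, D. Christou, A. Harlev, and Z. Scully, "Combinatorial selection with costly information," arXiv:2412.03860.

[14] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*. Springer, 1999.

[15] S. Aaronson, R. Impagliazzo, and D. Moshkovitz, "AM with multiple Merlins," *Proc. CCC*, 2014. Full version: arXiv:1401.6848.

[16] S. Kusuoka, "On law invariant coherent risk measures," *Advances in Mathematical Economics*, vol. 3, 2001.

[17] A. Shapiro, "On Kusuoka representation of law invariant risk measures," *Mathematics of Operations Research*, vol. 38, 2013.

[18] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Mathematics of Operations Research*, vol. 16, 1991.
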